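\documentclass[aps,prx,onecolumn,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Hebbian self-interactions make recall from calibrated graded cues\\
asymptotically optimal in overloaded networks with noisy synapses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Hebbian network that keeps its self-couplings can hold a memory far above the
classical storage capacity. We ask whether it also recovers anything that the
cue did not contain. We store random binary patterns and send first the number
of units, and then the load $\alpha$, to infinity. Suppose that each unit starts
at the conditional mean of its target bit given a noisy observation, and that
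these means have a bounded density, continuous and positive at zero. We prove
that the network then improves on the cue by an explicit overlap of order
$1/\alpha$. This holds for the final state at infinite gain, with any Euler time
step, and over a growing time window at any fixed finite gain. If the synapses
carry an arbitrarily small fixed amount of Gaussian noise, no decoder of any
complexity does better to leading order. Scaling the Hebbian self-coupling by
$\beta>0$ multiplies the improvement by $1-(1-1/\beta)^2$, so only the Hebbian
value attains the optimum. With the same noise and no self-couplings, every
procedure that returns an infinite-gain equilibrium loses a constant amount of
overlap. Binary cues of overlap $m_0$ behave differently. At infinite gain they
change by an exponentially small amount whose leading term has the sign of
$\tanh(\beta m_0)-m_0$, so the Hebbian network makes them worse.
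\end{abstract}

\maketitle

\section{Introduction}

An associative memory should return more about a stored pattern than it was
given. Recurrent neural networks (RNNs) with Hebbian synapses do so at small
memory load $\alpha=P/N$, the number of patterns per unit
\cite{Amari1972,Hopfield1982,Hopfield1984}. In that regime, error correction has
long been established rigorously \cite{Newman1988,Komlos1988}. Mean-field theory
predicts that the recall states disappear together at $\alpha\simeq0.14$
\cite{Amit1985}, an event known as catastrophic forgetting.

This theory deletes the diagonal of the synaptic matrix. Vinci, Galluzzi and
Mattia \cite{Vinci2025} restored it in a network of graded units. From
simulations and mean-field arguments they concluded that recall then survives
at every load, with wide basins of attraction. A strong self-coupling, however,
helps a unit to keep whatever value it starts with. A large final overlap may
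therefore be a copy of the cue, and earlier authors doubted for related reasons
that such states are useful \cite{Kanter1987,Rocchi2017}. Three questions
remain. Does the overloaded network add anything to the cue? How does it compare
with the best possible use of its synapses? Is the self-coupling prescribed by
Hebb's rule better than any other?

Here we answer them in the limit $N\to\infty$ followed by $\alpha\to\infty$.
Consider a graded cue, in which each activity expresses the confidence in one
bit and some bits are nearly undecided. The network of Ref.~\cite{Vinci2025}
then corrects errors, permanently at infinite gain and over a long time window
at finite gain. The net number of corrected bits, summed over patterns, tends to
a positive constant per synapse. With any fixed amount of Gaussian synaptic
noise, this constant is the largest that \emph{any} decoder can reach, and the
Hebbian self-coupling is the only one proportional to the load that reaches it.
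Partial cues are also completed optimally. For binary cues at infinite gain the
doubts are confirmed: the Hebbian network creates more errors than it removes.

The main difficulty is the bound on arbitrary decoders. The interference from
the other patterns is neither Gaussian nor independent across synapses, and a
decoder could try to exploit its structure. We exclude this by computing, to
leading order, the information that the noisy synaptic matrix holds about a
single pattern.

\section{Hebbian RNNs with tunable self-couplings}

Let $\xi^1,\dots,\xi^P$ be independent uniform elements of $\{-1,1\}^N$. The
synaptic matrix is
\begin{equation}
 J=g\,(K+\beta\alpha I),\qquad
 K_{ij}=\frac1N\sum_{\mu=1}^P\xi^\mu_i\xi^\mu_j+\frac{\sigma}{\sqrt N}W_{ij}
 \quad(i\ne j),\qquad K_{ii}=0 .
 \label{eq:J}
\end{equation}
The $W_{ij}=W_{ji}$ are independent standard Gaussian variables, and
$\sigma\in[0,1]$ measures a static imprecision of the synapses. Its size relative
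to a typical coupling is $\sigma/\sqrt\alpha$. The choice $\beta=1$, $\sigma=0$
gives the full Amari-Hopfield matrix used in Ref.~\cite{Vinci2025}.

With time measured in units of the decay time, the activities obey
\begin{equation}
 \dot r=\tanh(Jr)-r,\qquad r(0)=y ,
 \label{eq:ode}
\end{equation}
where $y$ is the cue. At $g=\infty$ the right-hand side is discontinuous. As in
the simulations of Ref.~\cite{Vinci2025}, we then use the Euler scheme
\begin{equation}
 r^{k+1}=(1-\theta)\,r^k+\theta\,\sgn\!\big[(K+\beta\alpha I)r^k\big],\qquad r^0=y,
 \label{eq:euler}
\end{equation}
with $\sgn0=1$. The step $\theta\in(0,1]$ is arbitrary and may tend to zero with
$N$. An \emph{equilibrium} at infinite gain is a vector $s\in\{-1,1\}^N$ with
$s_i(Ks)_i+\beta\alpha\ge0$ for all $i$.

The target is $\xi=\xi^1$, and the overlap of a state is $m(r)=\xi\cdot r/N$. The
pairs $(\xi_i,y_i)\in\{-1,1\}\times[-1,1]$ are independent and identically
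distributed, and are independent of $W$ and of the other patterns. Their law is
invariant under a joint change of sign. Inside expectations, $(\xi,y)$ denotes
one such pair. We call a cue \emph{calibrated} if
\begin{equation}
 \E[\xi\mid y]=y,\qquad\text{and we then set}\qquad
 q=\E y^2=\E\,\xi y,\qquad m_0=\E|y| .
\end{equation}
Any noisy observation of a bit becomes calibrated when it is replaced by the
conditional mean of that bit. The number $m_0$ is the best overlap available from
the cue alone, obtained by taking its signs. It is the baseline that a memory
has to beat. We consider three kinds of cue.
\begin{itemize}
\item A \emph{graded} cue is calibrated, and $y$ has a bounded density $\rho$ that
is continuous and positive at $0$. An example is
$y=\tanh(\gamma\xi+\sqrt\gamma Z)$, with $\gamma>0$ and $Z$ standard Gaussian.
\item A \emph{partial} cue has $y=\xi$ with probability $q\in(0,1)$ and $y=0$
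otherwise. It is calibrated, with $m_0=q$.
\item A \emph{binary} cue has $y=\pm\xi$. Here we set $m_0=\E\,\xi y\in(0,1]$. It is
not calibrated if $m_0<1$.
\end{itemize}

Throughout, $N\to\infty$ with $P/N\to\alpha$, and we do not distinguish $P/N$ from
its limit. The symbols $O(\cdot)$ and $o(\cdot)$ refer to the subsequent limit
$\alpha\to\infty$. An estimate on a random quantity holds, for each sufficiently
large fixed $\alpha$, with probability tending to one as $N\to\infty$. An estimate
on an expectation applies to its upper and lower limits in $N$. Error terms and
constants $c,C>0$ may depend on $\beta$, $\sigma$, a finite gain $g$ and the law
of the cue. They do not depend on $\theta$. We write $|\cdot|$ for the Euclidean
norm and $\|\cdot\|$ for the operator norm.

\section{Recall at large $\alpha$}

Define a scale of improvement $\Gamma$ and an efficiency $\mathcal E$ by
\begin{equation}
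 \begin{aligned}
 \Gamma&=\frac{\rho(0)\,q}{\alpha},
 &\mathcal E(\beta)&=1-\Big(1-\frac1\beta\Big)^2 &&\text{for graded cues},\\
 \Gamma&=(1-q)\sqrt{\frac{2q}{\pi\alpha}},
 &\mathcal E(\beta)&=1 &&\text{for partial cues}.
 \end{aligned}
 \label{eq:Gamma}
\end{equation}

\begin{theorem}\label{th:recall}
Fix $\beta>0$, $\sigma\in[0,1]$ and a graded or partial cue.
\begin{enumerate}
\item[(a)] At $g=\infty$, the dynamics \eqref{eq:euler} converges to an equilibrium
with overlap
\begin{equation}
 m=m_0+\big[\mathcal E(\beta)+o(1)\big]\,\Gamma .
 \label{eq:law}
\end{equation}
\item[(b)] At any fixed $g\in(0,\infty)$, the overlap of the solution of
Eq.~\eqref{eq:ode} satisfies Eq.~\eqref{eq:law} uniformly for
$2\log\alpha\le t\le\alpha^{1/4}$.
\end{enumerate}
\end{theorem}

The proof has two parts. Each unit takes a decision from its initial synaptic
input, and its self-coupling then protects that decision. Put
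\begin{equation}
 A=\frac{K}{\beta\alpha},\qquad u=(I+A)\,r,\qquad s=\sgn\big[(I+A)y\big].
 \label{eq:first}
\end{equation}
By Lemma~\ref{lem:clt} of Appendix~\ref{app:crosstalk}, the empirical law of
$\xi_iu_i(0)$ converges to the law of $\xi y+\zeta$, where
\begin{equation}
 \zeta=\frac{q+\sqrt{(\alpha+\sigma^2)\,q}\;Z}{\beta\alpha}
 \label{eq:zeta}
\end{equation}
and $Z$ is an independent standard Gaussian variable.

For a graded cue, $\rho$ is even and $\xi y$ has density $(1+x)\rho(x)$. Hence
$\E\sgn(\xi y)=m_0$ and
\begin{equation}
 m(s)-m_0\;\longrightarrow\;
 2\,\E\!\int_0^{\zeta}\rho(x)\,dx-2\,\E\!\int_0^{\zeta}x\rho(x)\,dx
 =\frac{\rho(0)q}{\alpha}\Big[\frac2\beta-\frac1{\beta^2}+o(1)\Big].
 \label{eq:onestep}
\end{equation}
Indeed, the first integral is odd in $\zeta$, so its mean would vanish if $\zeta$
were centered. The shift by $q/(\beta\alpha)$ gives it the mean
$[\rho(0)+o(1)]\,q/(\beta\alpha)$. The second integral has mean
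$[\rho(0)+o(1)]\,\E\zeta^2/2$, by dominated convergence.

For a partial cue, only an exponentially small fraction of the given bits change
sign. The remaining units, a fraction $1-q$, acquire the overlap
$\E\sgn\zeta=[1+o(1)]\sqrt{2q/(\pi\alpha)}$. Thus $m(s)$ satisfies
Eq.~\eqref{eq:law} in both cases. Appendix~\ref{app:persist} completes the proof
by showing that the relaxation changes this overlap by $o(\Gamma)$.

Although $\Gamma$ vanishes with the load, the number of patterns that can be
improved grows. For graded cues and $\beta=1$, one recall removes a net number
$N\Gamma/2$ of wrong bits. Summed over the $P$ patterns, this is
$\rho(0)q+o(1)$ corrected bits for each of the $N(N-1)/2$ couplings. The total
benefit of the memory saturates under overload and does not collapse.

\section{Optimality of the Hebbian self-coupling}

A \emph{decoder} is any measurable map $(K,y)\mapsto\hat\xi\in[-1,1]^N$. It may be
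nonlocal, may know all parameters and may use unlimited computation. Let
$m_{\rm opt}$ be the supremum of $\E\,m(\hat\xi)$ over decoders.

\begin{theorem}\label{th:opt}
Fix $\sigma\in(0,1]$ and a graded or partial cue. Then
\begin{equation}
 m_{\rm opt}=m_0+[1+o(1)]\,\Gamma .
\end{equation}
In the two settings of Theorem~\ref{th:recall}, the network with $\beta=1$ therefore
achieves the optimal improvement to leading order. For graded cues, no other
fixed $\beta>0$ does.
\end{theorem}

An exact identity suggests why $\beta=1$ is special. The patterns are exchangeable
given $K$, so at $\sigma=0$
\[
 \E[\xi\xi^{\mathsf T}\mid K]=I+K/\alpha .
\]
The Hebbian matrix \emph{with its diagonal} is thus proportional to the posterior
covariance of a stored pattern. To first order in $y$, the posterior mean of the
target is $(I+K/\alpha)y$. This is only a heuristic, since $\xi\cdot y$ is of order
$N$. The proof uses the following result, derived in Appendix~\ref{app:info}.
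Mutual information is denoted by $\mathsf I$ and measured in nats.

\begin{proposition}\label{prop:info}
Fix $\sigma\in(0,1]$. Then
\begin{equation}
 \frac1N\,\mathsf I(\xi;K)=\frac1{4\alpha}+O(\alpha^{-3/2}).
 \label{eq:info}
\end{equation}
For a calibrated cue with $0<q<1$, let $b=\E[\xi_1\mid K,y_2,\dots,y_N]$ be the
belief about one bit that is supplied by the rest of the network. Then
\begin{equation}
 \E\Big[b-\frac{(Ky)_1}{\alpha}\Big]^2=O(\alpha^{-5/4}).
 \label{eq:suff}
\end{equation}
\end{proposition}

Both terms in Eq.~\eqref{eq:suff} have mean square of order $1/\alpha$. To leading
order, the ordinary synaptic input therefore contains everything that the matrix
and the other units know about the bit.

\begin{proof}[Proof of Theorem~\ref{th:opt}]
Given $\xi_1$, the variable $y_1$ is independent of $(K,y_2,\dots,y_N)$. By
calibration, it has density $1+\xi_1y_1$ with respect to its marginal law. Given
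$(K,y_2,\dots,y_N)$, it therefore has density $1+by_1$, and Bayes' rule gives
\begin{equation}
 \E[\xi_1\mid K,y]=\frac{y_1+b}{1+b\,y_1}.
 \label{eq:bayes}
\end{equation}
The best decoder returns the sign of this expression, and similarly at the other
units. Let $\tilde y$ be an independent copy of $y_1$. Its law is symmetric, so
\[
 m_{\rm opt}=\E|\tilde y+b|=\E\max(|\tilde y|,|b|)=m_0+\E\Psi(b),\qquad
 \Psi(x)=\int_0^{|x|}\Prob(|y|\le x')\,dx' .
\]
For a graded cue, $|\Psi(x)-\Psi(x')|\le C(|x|+|x'|)|x-x'|$. By
Eq.~\eqref{eq:suff} and the Cauchy--Schwarz inequality, replacing $b$ by
$(Ky)_1/\alpha$ changes $\E\Psi(b)$ by $O(\alpha^{-9/8})$. For a partial cue, $\Psi$
is $1$-Lipschitz and the change is $O(\alpha^{-5/8})$. Both errors are $o(\Gamma)$.

By Lemma~\ref{lem:clt}, $\E\Psi((Ky)_1/\alpha)\to\E\Psi(\zeta)$, with $\beta=1$ in
Eq.~\eqref{eq:zeta}. Near zero, $\Psi(x)\sim\rho(0)x^2$ for graded cues and
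$\Psi(x)=(1-q)|x|$ for partial cues. Dominated convergence gives
$\E\Psi(\zeta)=[1+o(1)]\Gamma$.
\end{proof}

\section{Forgetting without self-couplings}

The information in Eq.~\eqref{eq:info} is still present when the diagonal is
deleted. Yet a network without self-couplings cannot settle without destroying
part of the cue. The next result holds for every relaxation rule and every
running time.

\begin{theorem}\label{th:none}
Fix $\sigma\in(0,1]$, $\Lambda\ge0$ and a graded cue. There is $c>0$ such that the
following holds for all large $\alpha$. If the self-coupling satisfies
$0\le\beta\alpha\le\Lambda\sqrt\alpha$, then every decoder that always returns an
infinite-gain equilibrium has $\E\,m(\hat\xi)\le m_0-c$.
\end{theorem}

\begin{proof}
Let $z=\sgn y$, and let $n$ count the units with $\hat\xi_i\ne z_i$. By
Lemma~\ref{lem:clt}, at least $c_1N$ units have
$z_i(Kz)_i\le-(\Lambda+1)\sqrt\alpha$, where $c_1>0$ does not depend on $\alpha$.
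Since $\hat\xi$ is an equilibrium, each of them has either $\hat\xi_i\ne z_i$ or
$|(K(\hat\xi-z))_i|\ge\sqrt\alpha$. By Lemma~\ref{lem:norm}, the second case occurs
for at most $4n\|K\|^2/\alpha\le Cn$ units. Hence $n\ge c_2N$.

Choose $\epsilon>0$ with $\Prob(|y|\le\epsilon)<c_2/2$. At least $c_2N/2$ of the
changed units have $|y_i|>\epsilon$, so $\E\,\hat\xi\cdot y/N\le m_0-c_2\epsilon$.
Finally, Eqs.~\eqref{eq:suff} and \eqref{eq:bayes} give
\[
 \big|\E\,m(\hat\xi)-\E\,\hat\xi\cdot y/N\big|
 \le\E\big|\E[\xi_1\mid K,y]-y_1\big|=(1-q)\,\E|b|=O(\alpha^{-1/2}).\qedhere
\]
\end{proof}

\section{Binary cues and a Curie--Weiss threshold}

Basins of attraction are usually probed by flipping bits of a pattern. Such a cue
gives no indication of which bits are doubtful. Let $H(x)=\Prob(Z>x)$ be the
Gaussian tail.

\begin{theorem}\label{th:binary}
Fix $\beta>0$, $\sigma\in[0,1]$ and a binary cue. At $g=\infty$, the dynamics
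\eqref{eq:euler} converges to an equilibrium with overlap
\begin{equation}
 m=m_0+2H\!\Big(\frac{\beta\alpha}{\sqrt{\alpha+\sigma^2}}\Big)
 \big[\sinh(\beta m_0)-m_0\cosh(\beta m_0)+o(1)\big].
 \label{eq:CW}
\end{equation}
\end{theorem}

By Lemma~\ref{lem:clt}, the first decision \eqref{eq:first} flips a fraction $H_+$ of
the correct bits and a fraction $H_-$ of the wrong ones, where
\[
 H_\pm=H\!\Big(\frac{\beta\alpha\pm m_0}{\sqrt{\alpha+\sigma^2}}\Big)
 =H\!\Big(\frac{\beta\alpha}{\sqrt{\alpha+\sigma^2}}\Big)
 \big[e^{\mp\beta m_0}+o(1)\big].
\]
The overlap changes by $(1-m_0)H_--(1+m_0)H_+$, which gives Eq.~\eqref{eq:CW}.
Appendix~\ref{app:persist} shows that later flips are negligible even on this
exponentially small scale.

At large load, a binary cue is thus improved if $m_0<\tanh(\beta m_0)$ and degraded
if $m_0>\tanh(\beta m_0)$. The boundary is the Curie--Weiss equation, with the
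relative self-coupling as inverse temperature. The Hebbian value is exactly its
critical point. Since $\tanh m_0<m_0$, the Hebbian network degrades a binary cue of
any fixed positive overlap once the load is large enough.

\section{Discussion}

Our results give a precise form to the proposal of Ref.~\cite{Vinci2025}. At large
load, Hebbian self-couplings turn the loss of Theorem~\ref{th:none} into the largest
improvement of a graded cue that noisy synapses allow. The mechanism is not
attraction toward a prototype. The self-coupling first weights a unit's own
evidence correctly against its synaptic input, and then stores the outcome.
Theorem~\ref{th:binary} shows that a cue can keep a positive overlap, and so appear
to lie in a wide basin, while the number of its errors grows.

The value of self-couplings has been debated for a long time. Kanter and
Sompolinsky \cite{Kanter1987} found that they shrink basins for the projection
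rule, whereas Refs.~\cite{Krauth1988,Singh2001} reported benefits. Folli, Leonetti
and Ruocco \cite{Folli2017} observed that Hebbian self-couplings stabilize the
patterns for $P\gg N$. Rocchi, Saad and Tantari \cite{Rocchi2017} argued that errors
added to these patterns induce further errors. Theirs is the closest precedent
for Theorem~\ref{th:binary}, which controls the final state and locates the
threshold in $\beta$. The calculation of the first decision is the classical
signal-to-noise analysis. Clark \cite{Clark2025} showed by dynamical mean-field
theory that patterns can be retrieved transiently above capacity.

Recall has also been treated as Bayesian inference
\cite{Meilijson1993,Sommer1998,Savin2014}, with dynamics designed from an
approximate description of the interference. In spiked matrix models, message
passing is known to be optimal within classes of iterative algorithms
\cite{Montanari2022,Dudeja2024}. Inference from a noisy Hebbian matrix is a form of
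extensive-rank matrix factorization, which for binary factors has mainly been
studied by statistical-physics methods \cite{Barbier2025}. Theorem~\ref{th:opt}
covers all decoders and uses the true law of the binary patterns.
Equation~\eqref{eq:info} amounts to $1/(2\ln2)$ bits per coupling, a value familiar
from signal-to-noise estimates for Hebbian storage \cite{Nadal1990}.

Several tools in the proofs are borrowed. The energy count is standard for
threshold networks \cite{Goles1985}. The concavity of entropy along a random walk
appears in Ref.~\cite{Kaimanovich1983}. The row-by-row entropy decomposition of a
Wishart matrix is due to Bubeck and Ganguly \cite{Bubeck2018}. The passage from
total information to a single bit follows the area theorem of coding theory
\cite{Ashikhmin2004}.

Three limitations remain. First, the theorems are asymptotic in $\alpha$ and do not
cover the moderate loads simulated in Ref.~\cite{Vinci2025}. Second, at finite gain
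we control a long time window but not the limit $t\to\infty$. Third,
Theorems~\ref{th:opt} and \ref{th:none} are proved only for $\sigma>0$. An exact
Hebbian matrix has order $\log N$ significant bits per entry, so we do not expect a
bound on unrestricted decoders to survive at $\sigma=0$. The leading improvement in
Theorem~\ref{th:recall} is the same with and without this noise.

\appendix

\section{Estimates on the crosstalk}
\label{app:crosstalk}

\begin{lemma}\label{lem:clt}
Let $z=y$ or $z=\sgn y$. At fixed $\alpha$, the empirical law of
$(\xi_i,y_i,(Kz)_i)$ converges weakly, in probability, to the law of
\[
 \big(\xi,\;y,\;\xi\,\E[\xi z]+\sqrt{(\alpha+\sigma^2)\,\E z^2}\;Z\big),
\]
where $Z$ is an independent standard Gaussian variable. Empirical averages of
Lipschitz functions converge in $L^1$.
\end{lemma}

\begin{proof}
Condition on the target and the cue. The target contributes
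$\xi_i\,\xi\cdot z/N+O(1/N)$ to $(Kz)_i$. Pattern $\mu\ge2$ contributes
$N^{-1}\xi^\mu_i\sum_{j\ne i}\xi^\mu_jz_j$. These terms are independent over $\mu$
and centered. Their variance is $|z|^2/N^2+O(N^{-2})$, their fourth moment is
$O(N^{-2})$, and their covariance at two different units is $O(N^{-2})$. The noise
contributes Gaussian variables with variance $\sigma^2|z|^2/N+O(1/N)$ and covariance
$O(1/N)$.

By Lyapunov's central limit theorem, the crosstalk at two distinct units converges
to a pair of independent Gaussian variables. Empirical averages of bounded
continuous functions therefore have the stated limiting mean and vanishing
variance. Bounded second moments extend the conclusion to Lipschitz functions.
\end{proof}

\begin{lemma}\label{lem:norm}
Fix $\alpha\ge1$ and $\epsilon\in(0,1]$. With probability tending to one, every
principal submatrix of $K$ with at most $\epsilon N$ rows has norm at most
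$C\sqrt{\alpha\epsilon\log(e/\epsilon)}$, with $C$ universal. In particular,
$\|K\|\le C\sqrt\alpha$.
\end{lemma}

\begin{proof}
Take a set $S$ of $\lfloor\epsilon N\rfloor$ units, and let $\Xi_S$ be the
$|S|\times P$ matrix of their pattern bits. Put $x=(\sqrt{|S|}+t)/\sqrt P$. The
standard sub-Gaussian matrix bounds \cite[Secs.~4.4 and 4.6]{Vershynin2018} state
that, with probability at least $1-Ce^{-t^2}$,
\[
 \|P^{-1}\Xi_S\Xi_S^{\mathsf T}-I\|\le C\max(x,x^2),\qquad
 \|W_{SS}\|\le C(\sqrt{|S|}+t),
\]
where $W_{ii}=0$. Take $t^2=2\epsilon N\log(e/\epsilon)$ and sum over the at most
$(e/\epsilon)^{\epsilon N}$ sets $S$. Smaller principal submatrices have no larger
norm.
\end{proof}

\section{Persistence of the first decision}
\label{app:persist}

We use the notation of Eq.~\eqref{eq:first}. Lemma~\ref{lem:norm} gives
$\|A\|^2\le C/\alpha$, so we may assume $\|A\|\le1/4$. Choose a reference vector:
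$z=\sgn y$ for graded and binary cues, and $z=0$ for partial cues. For graded cues,
Eq.~\eqref{eq:zeta} and the boundedness of $\rho$ give
\begin{equation}
 |s-z|^2\le CN\,\E|\zeta|\le C\alpha^{-1/2}N .
 \label{eq:sz}
\end{equation}

\subsection{Infinite gain}

Let $u^k=(I+A)r^k$ and $s^k=\sgn u^k$, so that $s^0=s$. Equation~\eqref{eq:euler}
becomes
\[
 u^{k+1}=(1-\theta)u^k+\theta(I+A)s^k .
\]
If $s_i^{k+1}\ne s_i^k$, then $s_i^ku_i^{k+1}\le0\le s_i^ku_i^k$, and therefore
$s_i^k(As^k)_i\le-1$. Set $\mathcal L(v)=\frac12v\cdot Av$. If $n_k$ units flip at
step $k$, then
\begin{equation}
 \mathcal L(s^{k+1})-\mathcal L(s^k)\ge2n_k(1-\|A\|).
 \label{eq:up}
\end{equation}
Only finitely many flips can occur. Hence $r^k$ converges to the last sign vector,
which is an equilibrium.

Fix $k$, and let $D=\{i:s_i^k\ne s_i\}$ and $n=|D|$. Expanding around $s$ gives
\begin{equation}
 \mathcal L(s^k)-\mathcal L(s)\le-2\sum_{i\in D}s_i(As)_i+2n\|A\| .
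 \label{eq:down}
\end{equation}
Since $n\le\sum_{j<k}n_j$, Eqs.~\eqref{eq:up} and \eqref{eq:down} imply
\begin{equation}
 (1-2\|A\|)\,n\le-\sum_{i\in D}s_i(As)_i .
 \label{eq:budget}
\end{equation}
The left-hand side is at least $n/2$. The right-hand side is at most
$n/4+\sum_i(|(Az)_i|-\frac14)_++\sqrt n\,\|A\|\,|s-z|$. Using
$\sqrt n\,x\le n/8+2x^2$, we obtain, for all $k$,
\begin{equation}
 n\le8\sum_i\big(|(Az)_i|-\tfrac14\big)_++16\,\|A\|^2\,|s-z|^2 .
 \label{eq:count}
\end{equation}
By Lemma~\ref{lem:clt}, the first term is at most $e^{-c\alpha}N$. The second is at
most $C\alpha^{-3/2}N$ for graded cues, by Eq.~\eqref{eq:sz}, and at most
$CN/\alpha$ for partial cues. In both cases $n/N=o(\Gamma)$. This proves
Theorem~\ref{th:recall}(a).

\subsection{Binary cues}

Let $S=\{i:s_i\ne y_i\}$ and $x_i=-y_i(Ay)_i$. Then $x_i\ge1$ on $S$ and $x_i\le1$
outside $S$. Lemma~\ref{lem:clt} and Eq.~\eqref{eq:count} show that $S$ and all the
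sets $D$ have at most $e^{-c\alpha}N$ elements. The units that flip in one step lie
in the union of two consecutive sets $D$.

By Lemma~\ref{lem:norm}, the restriction of $A$ to any set of at most
$2e^{-c\alpha}N$ units has norm at most $\epsilon=e^{-c'\alpha}$, for some $c'>0$. We
may therefore replace $\|A\|$ by $\epsilon$ in
Eqs.~\eqref{eq:up}--\eqref{eq:budget}. Writing $s=y+(s-y)$, we find
\[
 (1-2\epsilon)\,n\le-\sum_{i\in D}s_i(Ay)_i+2\epsilon\sqrt{n|S|}.
\]
The summand $-s_i(Ay)_i$ equals $-x_i\le-1$ on $S$ and $x_i\le1$ outside $S$. Put
$\eta=\sqrt\epsilon$, and let $n_\eta$ count the units with $1-\eta<x_i\le1$. The
right-hand side is at most $(1-\eta)n+\eta n_\eta+\epsilon(n+|S|)$. For large
$\alpha$, it follows that
\[
 n\le2n_\eta+2\sqrt\epsilon\,|S| .
\]
The limiting law of $x_i$ is a mixture of two Gaussians with means $O(1/\alpha)$ and
variance of order $1/\alpha$. Its density on $[1-\eta,1]$ is at most $C\alpha$ times
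its mass above $1$. Thus $n_\eta\le C\alpha\eta|S|$, and $n=o(|S|)$ uniformly in $k$.
Since $|S|/N=O\big(H(\beta\alpha/\sqrt{\alpha+\sigma^2})\big)$, this proves
Theorem~\ref{th:binary}.

\subsection{Finite gain}

Set $G=g\beta\alpha$, $\phi=\tanh(Gu)$ and $d=A(\phi-z)$. Equation~\eqref{eq:ode}
gives
\[
 \dot u=\phi-u+Az+d .
\]
Let $T=\alpha^{1/4}$, $\eta=1/\log\alpha$ and $\omega(t)=\min\{1,\,1/G+t/16\}$. Call
unit $i$ \emph{regular} if
\begin{equation}
 |u_i(0)|\ge\frac\eta G,\qquad |(Az)_i|\le\frac{\eta}{16},\qquad
 \int_0^T\frac{d_i^2}{\omega}\,dt<\frac{\eta^2}4 .
 \label{eq:regular}
\end{equation}

We claim that a regular unit has $s_iu_i\ge\eta\omega/2$ on $[0,T]$. Put
$v=s_iu_i$ and $w=v/\omega$, so that $w(0)\ge\eta$. While $\eta/2\le w\le\eta$, we
have $Gv\ge\eta/2$ and $v\le\eta$. For large $\alpha$, this gives
$\tanh(Gv)-v\ge\frac12\min(Gv,1)\ge\eta/4$. Hence
\[
 \omega\dot w=\dot v-w\dot\omega
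 \ge\frac\eta4-\frac\eta{16}-|d_i|-\frac\eta{16}
 \ge-\frac{2d_i^2}{\eta}.
\]
By the last condition in Eq.~\eqref{eq:regular}, $w$ cannot fall from $\eta$ to
$\eta/2$. This proves the claim. Regular units therefore satisfy
\begin{equation}
 |\phi_i-s_i|\le2e^{-G\eta\omega}\le\alpha^{-2}
 \qquad\text{for }\alpha^{-1/3}\le t\le T .
 \label{eq:sat}
\end{equation}
Integrating $\dot r_i=\phi_i-r_i$ gives $|r_i-s_i|\le C\alpha^{-2}$ for
$2\log\alpha\le t\le T$. It remains to show that the fraction of irregular units is
$o(\Gamma)$.

The limiting density of $u_i(0)$ is $O(1)$ for graded cues and $O(\sqrt\alpha)$ for
partial cues. The first condition in Eq.~\eqref{eq:regular} thus fails for a
fraction $O(\eta\Gamma)$ of the units. The second fails for a fraction at most
$e^{-c\alpha\eta^2}$. Since $\int_0^Tdt/\omega\le16\log G+T$, the third fails for a
fraction at most
\begin{equation}
 \frac{4\|A\|^2}{\eta^2N}\int_0^T\frac{|\phi-z|^2}{\omega}\,dt
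 \le C\eta^{-2}\alpha^{-3/4}\,\sup_{t\le T}\frac{|\phi-z|^2}{N}.
 \label{eq:third}
\end{equation}
The supremum is at most $4$, so the fraction of irregular units is
$o(\alpha^{-1/2})$. This settles the case of partial cues.

For graded cues, we feed this bound back into Eq.~\eqref{eq:third}. Together with
Eqs.~\eqref{eq:sz} and \eqref{eq:sat}, it gives $|\phi-z|^2\le C\alpha^{-1/2}N$ for
$\alpha^{-1/3}\le t\le T$. At each earlier time, $|r_i-y_i|\le2\alpha^{-1/3}$ for
all $i$. Also, all but $C\alpha^{-1/3}N$ units have both $|y_i|\ge4\alpha^{-1/3}$ and
$|(Ar)_i|\le\alpha^{-1/3}$, because $\rho$ is bounded and $|Ar|^2\le CN/\alpha$.
These units have $z_iu_i\ge\alpha^{-1/3}$, so $|\phi_i-z_i|\le\alpha^{-2}$.

The supremum in Eq.~\eqref{eq:third} is therefore $O(\alpha^{-1/3})$, and the bound
becomes $C\eta^{-2}\alpha^{-13/12}=o(1/\alpha)$. This proves
Theorem~\ref{th:recall}(b).

\section{Information stored about one pattern}
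\label{app:info}

We prove Proposition~\ref{prop:info} by matching an upper and a lower bound on
$\mathsf I(\xi;K)$.

\subsection{Entropy of the synaptic matrix}

Let $Y_p$ consist of the $M=N(N-1)/2$ upper-triangular entries of $NK$ when $p$
patterns are stored. Each entry has variance $v=p+\sigma^2N$. Write $\mathsf h(p)$
for the differential entropy of $Y_p$, and let
$\mathsf h_0(p)=\frac M2\log(2\pi ev)$ be the entropy of $M$ independent Gaussian
variables of that variance.

\begin{lemma}\label{lem:entropy}
Fix $\sigma>0$, and let $p/N\to a$ with $a>\max\{1,\,8\log(1+a/\sigma^2)\}$. Then, for
large $N$,
\[
 0\le\mathsf h_0(p)-\mathsf h(p)\le\frac{N^3}{3p}+C_{a,\sigma}N .
\]
\end{lemma}

\begin{proof}
The first inequality is the Gaussian maximum-entropy bound. For the second, set
$\lambda=p/v$ and $\delta^2=1-\lambda$. For $1\le n<N$, let $X\in\mathbb R^n$ contain
the entries of $Y_p/\sqrt v$ that join unit $n+1$ to units $1,\dots,n$. Then
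\[
 X=B\kappa/\sqrt v+\delta Z .
\]
Here $B$ is the $n\times p$ matrix of pattern bits at the first $n$ units,
$\kappa\in\{-1,1\}^p$ contains the bits at unit $n+1$, and $Z$ is a standard
Gaussian vector. Given $B$, the vector $X$ is independent of the couplings among
the first $n$ units. Its entropy given those couplings is thus at least its
entropy given $B$.

Let $f_B$ be the density of $X$ given $B$, and let $\varphi_n$ be the standard
Gaussian density on $\mathbb R^n$. Since $\E|X|^2=n$, the chain rule and Jensen's
inequality give
\begin{equation}
 \mathsf h_0(p)-\mathsf h(p)\le\sum_{n<N}\E\log\frac{f_B(X)}{\varphi_n(X)}
 \le\sum_{n<N}\log\E\!\int\frac{f_B^2}{\varphi_n}.
 \label{eq:chain}
\end{equation}

Expand the square using an independent copy $\kappa'$ of $\kappa$, and put
$R=\kappa\cdot\kappa'/p$. The rows of $B$ are independent, so
$\E\int f_B^2/\varphi_n=\E_{\kappa,\kappa'}\Theta^n$, where $\Theta$ is the
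contribution of one row $B_1$. Set
\[
 U=\frac{B_1\cdot(\kappa+\kappa')}{2\sqrt v},\qquad
 V=\frac{B_1\cdot(\kappa-\kappa')}{2\sqrt v}.
\]
Given $\kappa$ and $\kappa'$, these are independent sums of random signs, with
variances $\lambda(1+R)/2$ and $\lambda(1-R)/2$. A Gaussian integral yields
\[
 \Theta=\E_{B_1}\!\int
 \frac{e^{-[(x-U)^2+V^2]/\delta^2}}{2\pi\delta^2\,\varphi_1(x)}\,dx
 =\frac{\E\,e^{U^2/(1+\lambda)}\;\E\,e^{-V^2/\delta^2}}{\delta\sqrt{1+\lambda}} .
\]

The even moments of a sum of random signs are at most those of a Gaussian variable
with the same variance. Hence
$\E\,e^{U^2/(1+\lambda)}\le\sqrt{(1+\lambda)/(1-\lambda R)}$. If $V$ were Gaussian,
the second expectation would be $\delta/\sqrt{1-\lambda R}\ge\delta/\sqrt2$. Replace
its at most $p$ summands by Gaussian variables, one at a time. The first three
moments agree, so Taylor's formula bounds the total error by $C\delta^{-4}/v$.
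Since $n\le v$, we obtain
\[
 \Theta^n\le\Big(1+\frac{C}{\delta^5v}\Big)^n(1-\lambda R)^{-n}
 \le e^{C/\delta^5}(1-\lambda R)^{-n}.
\]

Put $L=-\log(1-\lambda)=\log[1+p/(\sigma^2N)]$. Since $|R|\le1$, the power series of
the logarithm gives $-\log(1-\lambda R)\le\lambda R+LR^2$. The variable $R$ is an
average of $p$ independent signs, and $4nL/p\le1/2$ by assumption. The
Cauchy--Schwarz inequality now gives
\[
 \E(1-\lambda R)^{-n}
 \le\big(\E e^{2n\lambda R}\big)^{1/2}\big(\E e^{2nLR^2}\big)^{1/2}
 \le e^{n^2/p}\Big(1-\frac{4nL}p\Big)^{-1/4}\le2e^{n^2/p}.
\]
Insert these bounds in Eq.~\eqref{eq:chain}. The lemma follows because $\delta$ has a
positive limit as $N\to\infty$.
\end{proof}

Given the first pattern, $Y_p$ is a translate of a copy of $Y_{p-1}$. Thus
$\mathsf I(\xi;Y_p)=\mathsf h(p)-\mathsf h(p-1)$. Storing another independent pattern
cannot increase this information, so these increments are nonincreasing in $p$.
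Take $p=\lfloor(1-\alpha^{-1/2})P\rfloor$, to which Lemma~\ref{lem:entropy} applies
for large $\alpha$. Then
\[
 \mathsf I(\xi;K)\le\frac{\mathsf h(P)-\mathsf h(p)}{P-p}
 \le\frac{M}{2p}+\frac{N^3/(3p)+C_{\alpha,\sigma}N}{P-p}.
\]
Dividing by $N$ and letting $N\to\infty$, we obtain
\begin{equation}
 \frac1N\,\mathsf I(\xi;K)\le\frac1{4\alpha}+C\alpha^{-3/2}.
 \label{eq:upper}
\end{equation}

\subsection{From the whole pattern to one bit}

Let $\mathcal O$ be any data that are independent of $y_k$ given $\xi_k$, and put
$\hat b=\E[\xi_k\mid\mathcal O]$. Given $\mathcal O$, the variables $\xi_k$ and $y_k$
have densities $1+\hat b\xi_k$ and $1+\hat by_k$ with respect to their symmetric
marginal laws. Expanding $(1+x)\log(1+x)$ gives
\[
 \mathsf I(\xi_k;\mathcal O)=\sum_{j\ge1}\frac{\E\hat b^{2j}}{2j(2j-1)},\qquad
 \mathsf I(y_k;\mathcal O)=\sum_{j\ge1}\frac{\E\hat b^{2j}\;\E y^{2j}}{2j(2j-1)} .
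\]
Their difference is $\mathsf I(\xi_k;\mathcal O\mid y_k)$. Since $|y|\le1$, we may
keep only the terms with $j=1$ to obtain
\begin{equation}
 \mathsf I(y_k;\mathcal O)\ge\frac q2\,\E\hat b^2,\qquad
 \mathsf I(\xi_k;\mathcal O\mid y_k)\ge\frac{1-q}2\,\E\hat b^2 .
 \label{eq:local}
\end{equation}

Now reveal the cue one unit at a time, and then the pattern one unit at a time.
Define
\[
 b'_k=\E[\xi_k\mid K,(y_j)_{j<k}],\qquad
 b_k=\E[\xi_k\mid K,(\xi_j)_{j<k},(y_j)_{j\ne k}],
\]
so that $b_1=b$. The cue and $K$ are independent given $\xi$, and therefore
$\mathsf I(\xi;K)=\mathsf I(y;K)+\mathsf I(\xi;K\mid y)$. The chain rule, the
independence of the pairs $(\xi_k,y_k)$ and Eq.~\eqref{eq:local} give
\begin{equation}
 \mathsf I(\xi;K)\ge\frac q2\sum_k\E\,b_k'^{\,2}+\frac{1-q}2\sum_k\E\,b_k^2 .
 \label{eq:area}
\end{equation}

Each term can be bounded below by using a synaptic input. Consider
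$h=\sum_{j\ne k}K_{kj}z_j$, where each $z_j$ is prescribed to be $0$, $y_j$ or
$\xi_j$, and put $Q=N^{-1}\sum_{j\ne k}\E z_j^2$. Calibration gives
$\E\,\xi_kh=Q$. The target's contribution to $h$ has mean square at most $Q$, by the
Cauchy--Schwarz inequality. The rest is centered given $(\xi,y)$ and has mean square
at most $(\alpha+\sigma^2)Q$. Hence
\begin{equation}
 \E\,\xi_kh=Q,\qquad\E h^2\le(\alpha+2)\,Q .
 \label{eq:linear}
\end{equation}
If $h$ is a function of $\mathcal O$, then $\E\,\hat bh=Q$, and so
$\E\hat b^2\ge Q/(\alpha+2)$. For $b'_k$ and $b_k$ we can take, respectively,
\[
 Q'_k=\frac{q(k-1)}N,\qquad Q_k=\frac{k-1+q(N-k)}N .
\]
These numbers satisfy
\[
 \frac q2\sum_kQ'_k+\frac{1-q}2\sum_kQ_k=\frac{N-1}4 .
\]
Equation~\eqref{eq:area} therefore gives $\mathsf I(\xi;K)\ge(N-1)/[4(\alpha+2)]$.
Together with Eq.~\eqref{eq:upper}, this proves Eq.~\eqref{eq:info}.

Because the two bounds nearly agree, little can have been lost in the individual
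terms. Equations~\eqref{eq:upper} and \eqref{eq:area} imply
\[
 \frac1N\sum_k\Big(\E b_k^2-\frac{Q_k}{\alpha+2}\Big)\le C\alpha^{-3/2},
\]
and every summand is nonnegative. Moreover, $\E b_k^2\ge\E b^2$, because the units
are exchangeable and $b_k$ uses at least the data $(K,(y_j)_{j\ne k})$. Keep only
the terms with $k\le\alpha^{-1/4}N$, for which $Q_k\le q+\alpha^{-1/4}$. This gives
\[
 \E b^2\le\frac q\alpha+C\alpha^{-5/4}.
\]
Finally, $h=(Ky)_1$ does not involve $y_1$, and $Q_1\to q$. By
Eq.~\eqref{eq:linear},
\[
 \E\Big(b-\frac h\alpha\Big)^2
 \le\frac q\alpha+C\alpha^{-5/4}-\frac{2q}\alpha+\frac{(\alpha+2)q}{\alpha^2}
 =O(\alpha^{-5/4}),
\]
which is Eq.~\eqref{eq:suff}. \qed

\begin{thebibliography}{99}
\bibitem{Amari1972} S.-I. Amari, IEEE Trans. Comput. \textbf{C-21}, 1197 (1972).
\bibitem{Hopfield1982} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
\bibitem{Hopfield1984} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{81}, 3088 (1984).
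\bibitem{Newman1988} C. M. Newman, Neural Netw. \textbf{1}, 223 (1988).
\bibitem{Komlos1988} J. Koml\'os and R. Paturi, Neural Netw. \textbf{1}, 239 (1988).
\bibitem{Amit1985} D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. \textbf{55}, 1530 (1985).
\bibitem{Vinci2025} G. V. Vinci, A. Galluzzi, and M. Mattia, \emph{Beyond catastrophic forgetting in associative networks with self-interactions}, arXiv:2504.04560 (2025).
\bibitem{Kanter1987} I. Kanter and H. Sompolinsky, Phys. Rev. A \textbf{35}, 380 (1987).
\bibitem{Rocchi2017} J. Rocchi, D. Saad, and D. Tantari, J. Phys. A \textbf{50}, 465001 (2017).
\bibitem{Krauth1988} W. Krauth, M. M\'ezard, and J.-P. Nadal, Complex Syst. \textbf{2}, 387 (1988).
\bibitem{Singh2001} M. P. Singh, Phys. Rev. E \textbf{64}, 051912 (2001).
\bibitem{Folli2017} V. Folli, M. Leonetti, and G. Ruocco, Front. Comput. Neurosci. \textbf{10}, 144 (2017).
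\bibitem{Clark2025} D. G. Clark, \emph{Transient dynamics of associative memory models}, arXiv:2506.05303 (2025).
\bibitem{Meilijson1993} I. Meilijson and E. Ruppin, Network \textbf{4}, 195 (1993).
\bibitem{Sommer1998} F. T. Sommer and P. Dayan, IEEE Trans. Neural Netw. \textbf{9}, 705 (1998).
\bibitem{Savin2014} C. Savin, P. Dayan, and M. Lengyel, PLoS Comput. Biol. \textbf{10}, e1003489 (2014).
\bibitem{Montanari2022} A. Montanari and Y. Wu, \emph{Statistically optimal first order algorithms: a proof via orthogonalization}, arXiv:2201.05101 (2022).
\bibitem{Dudeja2024} R. Dudeja, S. Liu, and J. Ma, \emph{Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise}, arXiv:2405.18081 (2024).
\bibitem{Barbier2025} J. Barbier, F. Camilli, J. Ko, and K. Okajima, Phys. Rev. X \textbf{15}, 021085 (2025).
\bibitem{Nadal1990} J.-P. Nadal and G. Toulouse, Network \textbf{1}, 61 (1990).
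\bibitem{Goles1985} E. Goles-Chacc, F. Fogelman-Souli\'e, and D. Pellegrin, Discrete Appl. Math. \textbf{12}, 261 (1985).
\bibitem{Kaimanovich1983} V. A. Kaimanovich and A. M. Vershik, Ann. Probab. \textbf{11}, 457 (1983).
\bibitem{Bubeck2018} S. Bubeck and S. Ganguly, Int. Math. Res. Not. \textbf{2018}, 588 (2018).
\bibitem{Ashikhmin2004} A. Ashikhmin, G. Kramer, and S. ten Brink, IEEE Trans. Inf. Theory \textbf{50}, 2657 (2004).
\bibitem{Vershynin2018} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018).
\end{thebibliography}

\end{document}
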